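# Boosting Weak Rankers for Total Orders: Shuffles and Sorting with Linearly Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak ranker for an unknown total order is a learning algorithm that, under every distribution on items, orders a random pair correctly with probability at least $1/2+\gamma$. We show that any weak ranker that learns from $m$ examples can be used to sort any $n$ items exactly with $O(n\log(m/\gamma))$ expected comparisons, training included. If no comparisons are allowed at prediction time, it can be boosted to a scoring function whose ranking of a fresh list is, with probability arbitrarily close to 1, an interleaving of $\lceil 1/(2\gamma)\rceil$ correctly sorted lists. This number of lists is optimal up to a constant factor. Conversely, learning up to any fixed number of lists implies weak ranking, and one combinatorial condition characterizes both.

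## 1 Introduction

**Background.** Schapire [18] proved that a learner that beats random guessing under every distribution can be made arbitrarily accurate. Long and Servedio [15] proved an analogue for ranking two classes of items: an area under the ROC curve (AUC) slightly above $1/2$ can be boosted to nearly 1. Their weak ranker is given only a distribution on *items*, although it is judged on *pairs*.

In many ranking problems the target is a total order. The counterpart of the AUC is then the probability that two independent items are ordered correctly, a rescaling of Kendall's $\tau$. We ask what a small advantage in this probability is worth.

It does not always lead to an accurate ranking. Suppose that an item has a visible feature $u\in[0,1)$ and an unpredictable bit $b$, and that its true score is $u+b$. This target turns out to be weakly rankable under every distribution, yet no learner can predict $b$. Still, sorting by $u$ gives a useful answer: two correctly sorted lists, shuffled together. We prove that every weak ranker leads to an answer of this form.

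**Our Results.** Let $A$ be a weak ranker with advantage $\gamma>0$ and sample size $m_A$.

1. In polynomial time, $A$ can be boosted to a scoring function that ranks fresh lists as shuffles of $\lceil 1/(2\gamma)\rceil$ sorted lists (Theorems 3 and 8). The number of lists depends neither on their length nor on the failure probability. The training comparisons may be noisy, at any rate below $1/2$.
2. Using $A$, any $n$ items can be sorted exactly with $O(n\log(m_A/\gamma))$ expected comparisons (Theorem 10). In particular, a weakly rankable class induces only $2^{O(n)}$ of the $n!$ orders on any $n$ items.
3. No learner, black-box or otherwise, can in general use fewer than $\Omega(1/\gamma)$ lists (Theorem 14).
4. A class is weakly rankable if and only if it is learnable up to a bounded number of lists. Both properties hold exactly when an analogue of the VC dimension is finite (Theorems 12 and 17).

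The passage from $k$ lists back to a weak ranker loses a factor $(2k)^{O(k)}$. Thus the boosting results are efficient for inverse-polynomial $\gamma$, but we claim an efficient equivalence only for constant $\gamma$ and $k$.

**Related work.** RankBoost [9] handles general preferences, but its weak learner must succeed under reweightings of pairs. These need not be product distributions, so our assumption says nothing about them. Clémençon, Lugosi and Vayatis [5] studied the statistics of the pairwise loss, and Coregliano and Malliaris [6] studied learnability under product distributions in general.

In multiclass classification, guarantees too weak for full boosting can still yield short lists of labels [3, 4]. That idea is the closest precedent for ours. Here we must also control how the lists of different items fit together in the order.

Fredman [8] showed that an order from a known family $\Gamma$ can be found with $\log|\Gamma|+2n$ comparisons. Our algorithm is given no family, and the bound on $|\Gamma|$ is one of its consequences. For permutations avoiding a fixed pattern, exponential counting bounds and linear-time sorting are known [16, 17]. Shuffles of $k$ sorted lists can be sorted with $O(n\log 2k)$ comparisons [13]. Bai and Coester [1] sort with the help of a fixed predictor, but their bound is of order $n\log n$ when a constant fraction of its comparisons are wrong.

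**Methods.** Cut the order into many buckets, and run a copy of AdaBoost for each pair of buckets. Long and Servedio obtain each weak classifier by thresholding a weak ranking function. For a total order this can fail, because the ranker may earn all of its advantage inside the two buckets.

Our main observation is that it cannot fail on many *nested* pairs of buckets at once. We therefore advance the copies of AdaBoost together, and let the weak ranker decide which one makes progress. The pairs left unfinished form a graph with no large nested family of edges. Such graphs are the subject of queue layouts [7, 11]. Their structure gives the shuffle, and their sparsity gives the sorting algorithm.

**Outline.** Section 2 contains definitions. Section 3 presents the booster in a model where distributions are passed to the weak ranker directly, and Section 4 treats sampling and noise. Section 5 gives the sorting algorithm. Section 6 proves the converse and the lower bound, and Section 7 the characterization.

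## 2 Preliminaries

**Rankings and error.** Let $X$ be a domain whose items can be tested for equality. The target is an injective function $c:X\to\mathbf R$, and $u\prec v$ means $c(u)<c(v)$. For distributions, $P\prec Q$ means that $u\prec v$ almost surely for independent $u\sim P$ and $v\sim Q$. All functions are assumed measurable, and $\log$ has base 2.

Under a ranking function $h:X\to\mathbf R$, a pair $u\neq v$ costs $0$ if $h$ orders it as $c$ does, $1/2$ if $h(u)=h(v)$, and $1$ otherwise. A pair $u=v$ costs $0$. We write $\mathrm{err}(h;\mathcal D)$ for the expected cost of two independent draws from $\mathcal D$.

**Definition 1** *A* weak ranker with advantage $\gamma\in(0,1/2]$ *maps each distribution $\mathcal D$ on $X$ to a function $h$ with $\mathrm{err}(h;\mathcal D)\le\frac12-\gamma$.*

From Section 4 on, the weak ranker instead receives $m_A\ge1$ independent draws, sorted by $c$, and must succeed with probability at least $1/2$. Learners see this order but not the values of $c$. A weak ranker for a class $\mathcal C$ must work for every $c\in\mathcal C$.

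We do not condition on $u\ne v$. This makes no difference for distributions without atoms. For other distributions, conditioning would strengthen the assumption considerably: putting nearly all the mass on one item would demand a weak classifier for the threshold at that item.

**Shuffles.** A *reversal* is a sequence of items that increases under $h$ and decreases under $c$.

**Definition 2** *A finite set is* $k$-shuffled by $h$ *if $h$ is injective on it and it can be colored with $k$ colors so that $h$ and $c$ order each color class identically.*

For injective $h$, this holds exactly when there is no reversal of length $k+1$. To obtain the coloring, color each item by the length of the longest reversal ending there. The case $k=1$ is perfect ranking.

## 3 From weak rankers to shuffles

As in [15], we first ignore sampling. The booster knows the distribution of the labeled items and may pass any reweighting of it to the weak ranker.

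**Theorem 3** *Let $k=\lceil 1/(2\gamma)\rceil$. Given a weak ranker with advantage $\gamma$, a distribution $\mathcal D$, an integer $n\ge2$ and $\epsilon>0$, the algorithm ShuffleBoost makes $\mathrm{poly}(n,1/\epsilon,1/\gamma)$ calls and outputs a function $H$. With probability at least $1-\epsilon$, the set formed by $n$ independent draws from $\mathcal D$ is $k$-shuffled by $H$.*

The booster uses the weak ranker only through the following primitive.

**Definition 4** *A* $(k,\kappa)$-splitter *receives distributions*
$$P_k\prec\dots\prec P_1\prec Q_1\prec\dots\prec Q_k$$
*and returns an index $i$ and a test $g:X\to\{0,1\}$ whose* gap *$Q_i[g=1]-P_i[g=1]$ is at least $\kappa$.*

**Lemma 5** *For $k\ge1/(2\gamma)$, one call to a weak ranker with advantage $\gamma$ implements a $(k,\gamma)$-splitter.*

**Proof:** Run the ranker on the uniform mixture of the $2k$ distributions, obtaining $h$. Suppose that every test $\mathbf 1[h>\theta]$ or $\mathbf 1[h\ge\theta]$ has gap less than $\gamma$, for every $i$. Define
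$$B(R',R)=\mathbf E_{v\sim R',\,u\sim R}\,\mathrm{sgn}(h(v)-h(u)).$$
Since $\mathrm{sgn}(h-\theta)=\mathbf 1[h>\theta]+\mathbf 1[h\ge\theta]-1$, every distribution $R$ satisfies
$$B(Q_i,R)-B(P_i,R)<2\gamma. \tag{1}$$

Let $\Sigma$ be the sum of $B(R',R)$ over all pairs of components $R\prec R'$. Group these pairs by their larger index $i$. The pair $(P_i,Q_i)$ contributes $B(Q_i,P_i)-B(P_i,P_i)$, since the second term is zero. Each of the $2(i-1)$ components $R$ between them contributes
$$B(Q_i,R)+B(R,P_i)=B(Q_i,R)-B(P_i,R).$$
So $\Sigma$ is a sum of $k^2$ expressions of the form (1), and $\Sigma<2\gamma k^2$. Counting only pairs drawn from different components, the error of $h$ is at least
$$\frac12\Big(1-\frac1{2k}\Big)-\frac{\Sigma}{4k^2}>\frac12-\frac1{4k}-\frac\gamma2\ge\frac12-\gamma .$$
This is a contradiction. $\square$

In a graph with ordered vertices, a *$k$-rainbow* is a set of edges $\{a_i,b_i\}$ with $a_k<\dots<a_1<b_1<\dots<b_k$.

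**Lemma 6** *Let $\mathcal D_1\prec\dots\prec\mathcal D_K$, let $E$ be a set of pairs of indices, let $0<\alpha<1$, and put $T=\lceil 8\kappa^{-2}\ln(2/\alpha)\rceil$. With at most $T|E|$ calls to a $(k,\kappa)$-splitter, one can find*

- *a graph $G\subseteq E$ with no $k$-rainbow, and*
- *for each $\{a,b\}\in E\setminus G$, a classifier $X\to\{a,b\}$ with error at most $\alpha$ on each of $\mathcal D_a$ and $\mathcal D_b$.*

*The graph $G$ has fewer than $2kK$ edges and no clique of size $2k$.*

**Proof:** For each $\{a,b\}\in E$, start a copy of AdaBoost [10] on $\frac12\mathcal D_a+\frac12\mathcal D_b$, with its step size fixed for advantage $\kappa/4$. Call this copy a *duel*. It is *finished* once it has received $T$ classifiers, each with error at most $\frac12-\frac\kappa4$ under the weights current at the time. By the standard analysis, their unweighted majority then has error at most $e^{-T\kappa^2/8}\le\alpha/2$ on the mixture.

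While the unfinished duels contain a $k$-rainbow, select one by a fixed rule. (Rainbows are chains in a partial order, so this takes polynomial time.) Let $P_i$ and $Q_i$ be the current distribution of its $i$th duel, conditioned on the lower and the upper class. The splitter returns $i$ and $g$.

If a class has weight more than $\frac12+\frac\kappa4$ in duel $i$, a constant classifier is accurate enough. Otherwise $g$ has error at most $(\frac12+\frac\kappa4)(1-\kappa)\le\frac12-\frac\kappa4$. Either way duel $i$ advances one round. The process therefore stops within $T|E|$ calls. Let $G$ consist of the duels left unfinished.

The edge bound is a standard fact about queue layouts [7]: edges with the same sum $a+b$ are nested, and there are fewer than $2K$ sums. Finally, a clique of size $2k$ contains a $k$-rainbow. $\square$

We say that $a$ *loses on $x$* if the classifier of some finished duel $\{a,b\}$ outputs $b$ on $x$.

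**Proof of Theorem 3:** Set
$$\zeta=\frac{\epsilon}{2n^2},\qquad \Delta=\Big\lceil\frac{24k}\zeta\Big\rceil,\qquad K=\Big\lceil\frac{3\Delta}\zeta\Big\rceil,\qquad \alpha=\frac{\zeta}{6K}.$$
Cut the order at the $j/K$-quantiles of $c(x)$, for $0<j<K$. An item lying exactly at a cut is a *boundary item* and forms a bucket by itself. The other buckets are at most $K$ *open* intervals, each of mass at most $1/K$. Number all buckets in increasing order, and let $\beta(x)$ be the bucket of $x$.

Apply Lemmas 5 and 6 to the conditional distributions on the open buckets of positive mass, with $E$ containing all pairs. Call such a bucket *uncrowded* if its degree in $G$ is less than $\Delta$. The remaining open buckets have total mass at most $4k/\Delta$.

For a boundary item, set $H(x)=\beta(x)$ by table lookup. For any other item, let $H(x)$ be the lowest uncrowded bucket that does not lose on $x$, or $0$ if there is none.

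Call $x$ *sound* if $H(x)=\beta(x)$, or if $H(x)<\beta(x)$ and the two are adjacent in $G$. Call a pair $(u,v)$ *faulty* if $u$ is not sound, or if $u\ne v$ and the two items share a value of $H$ or of $\beta$. We claim that
$$\mathbf{Pr}_{u,v\sim\mathcal D}[(u,v)\text{ is faulty}]\le\zeta. \tag{2}$$

Call $x$ *clean* if it is a boundary item, or if $\beta(x)$ is uncrowded and does not lose on $x$. An item fails to be clean with probability at most $4k/\Delta+K\alpha\le\zeta/3$. A clean item is sound, because two buckets that do not lose on it cannot have finished their duel.

If two clean items form a faulty pair, then neither is a boundary item, and $\beta(v)$ is $H(u)$ or one of its neighbors. Given $u$, this has probability at most $\Delta/K\le\zeta/3$. This proves (2).

Among $n$ draws, then, no ordered pair is faulty except with probability at most $n^2\zeta\le\epsilon$. When none is faulty, $H$ is injective on the items drawn, and a reversal $x_1,\dots,x_{k+1}$ would give
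$$H(x_1)<\dots<H(x_{k+1})\le\beta(x_{k+1})<\dots<\beta(x_1).$$
The pairs $\{H(x_i),\beta(x_i)\}$ with $i\le k$ would form a $k$-rainbow in $G$, which is impossible. $\square$

## 4 Implementing ShuffleBoost with random examples

**Definition 7** *A class $\mathcal C$ is* $k$-shuffle learnable *if for all $n,\epsilon,\delta$ there are a sample size $m$ and a learner with the following property. For every $c\in\mathcal C$ and every $\mathcal D$, given $m$ draws sorted by $c$, with probability at least $1-\delta$ the learner outputs a function $H$ that $k$-shuffles $n$ fresh draws with probability at least $1-\epsilon$.*

**Theorem 8** *If $\mathcal C$ has a weak ranker $A$ with advantage $\gamma$, then $\mathcal C$ is $\lceil1/(2\gamma)\rceil$-shuffle learnable. The sample size and running time are polynomial in $m_A$, $n$, $1/\epsilon$, $1/\gamma$ and $\log(1/\delta)$, counting calls to $A$ and to its hypotheses as single steps.*

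**Records.** Suppose that the distributions in Lemma 5 are supported on a finite set whose order is known. To implement the splitter, draw $m_A$ items from the mixture, run $A$, and examine the thresholds of its output. Repeat until a test has gap at least $\gamma$. Each attempt succeeds with probability at least $1/2$. The test can be taken to be $\mathbf 1[h\ge h(z)]$ for an item $z$ in the support of $P_i$ or $Q_i$.

We draw the random strings of $A$ in advance, independently of the data, and use a new one for each attempt. The *record* of a call lists:

- the number of attempts, in unary;
- the $m_A$ items of the successful attempt;
- the index $i$ and the item $z$;
- whether the duel received the test or one of the two constants.

Given $E$ and the random strings, the records determine the output of Lemma 6. The next rainbow depends only on the number of rounds each duel has completed, and each final classifier is an unweighted vote. In particular, the weights of AdaBoost need not be reconstructed.

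We use the sample compression argument of [14] in the following form.

**Lemma 9** *Fix a rule that turns at most $s$ items and $s$ bits into a function $\ell:X^2\to[0,1]$. Let $\mathcal S$ be the empirical distribution of $m$ draws from $\mathcal D$. With probability at least $1-\delta$, every $\ell$ built from sampled items satisfies*
$$\big|\mathbf E_{\mathcal D^2}\ell-\mathbf E_{\mathcal S^2}\ell\big|=O\Big(\sqrt{(s\log m+\log(1/\delta))/m}\Big).$$

**Proof:** Fix the bits and the positions of the items used. Then $\ell$ is independent of the other draws, and Hoeffding's inequality for U-statistics [12] applies to their pairs. Pairs that use a fixed position, or one position twice, have weight $O(s/m)$. Take a union bound over the $(2m)^{O(s)}$ choices. $\square$

**Proof of Theorem 8:** Run ShuffleBoost on $\mathcal S$. For fixed $c$ and fixed random strings, the indicator of a faulty pair is determined by the boundary items, the list of nonempty buckets, and the records.

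With probability $1-\delta/2$, this description has size $s=m_A\,\mathrm{poly}(n,1/\epsilon,1/\gamma)+O(\log(1/\delta))$, independently of $m$. By (2) and Lemma 9, a polynomial $m$ ensures, with probability $1-\delta$ overall, that a pair from $\mathcal D$ is faulty with probability at most $2\zeta$. The last paragraph of the proof of Theorem 3 now applies, since $2\zeta n^2=\epsilon$. $\square$

**Noise.** Suppose that the learner may compare any two draws once, and that each answer is flipped independently with probability $\eta<1/2$. Theorem 8 still holds, with cost polynomial also in $1/\delta$ and $1/(1-2\eta)$, because the order of the sample can be recovered.

To see this, let $F(x)=\mathbf{Pr}[z\prec x]+\frac12\mathbf{Pr}[z=x]$ for $z\sim\mathcal D$. If an interval just above $u$ has mass $w$, then $F-F(u)$ averages at least $w/2$ on it, and symmetrically below $u$. Hence
$$\mathbf{Pr}_v[v\neq u,\ |F(v)-F(u)|\le r]\le4r.$$
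With probability $1-\delta$, distinct sample items therefore have $F$-values at least $\delta/(2m^2)$ apart. Against a fresh draw, $x$ wins with probability $\eta+(1-2\eta)F(x)$, scoring equality as half a win. Polynomially many fresh draws estimate these probabilities well enough to sort the sample.

## 5 Sorting with linearly many comparisons

We now drop the distribution and count every comparison, including those spent on training.

**Theorem 10** *Given a weak ranker with advantage $\gamma$ and sample size $m_A$, a randomized algorithm sorts any set $Y$ of $n$ items exactly, with $O(n\log(m_A/\gamma))$ expected comparisons and in expected polynomial time.*

The algorithm sorts a random half of $Y$, applies Lemma 6 to it at every scale, and uses the resulting classifiers to insert the other half.

**Proof:** Let $k=\lceil1/(2\gamma)\rceil$, $\lambda=\log(m_A/\gamma)\ge1$ and $j_0=\lceil6\lambda\rceil$. For $n\ge2$, choose $S$ uniformly among the nonempty proper subsets of $Y$, and sort it recursively. Every fixed $Z\subseteq Y$ satisfies
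$$\mathbf{Pr}[Z\cap S=\emptyset]\le2^{1-|Z|}. \tag{3}$$

*Training.* At level $j$, cut the sorted set $S$ into runs of $2^j$ items, the last possibly shorter. The first item of each run after the first is a *divider*. The dividers cut $Y$ into buckets, each containing one run. Each bucket lies in a *parent* bucket at level $j+1$, and each parent has at most two children. Level $J=\lceil\log|S|\rceil$ has one bucket, and we let $G_J$ be the empty graph.

For $j=J-1$ down to $j_0$, apply Lemma 6 to the uniform distributions on the runs, with $\alpha=2^{-j-1}$. Take $E_j$ to be the pairs whose parents are equal or adjacent in $G_{j+1}$, and let $G_j$ be the resulting graph. A finished duel makes no errors on its two runs. Training uses no comparisons, since $S$ is sorted.

A level $j<J$ has at most $2n/2^j$ buckets. The edge bound of Lemma 6, applied to $G_{j+1}$, gives $|E_j|=O(kn/2^j)$. So the number of splitter calls at level $j$ is
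$$O\big(n\gamma^{-3}j\,2^{-j}\big). \tag{4}$$

*Insertion.* Let $L_J(x)$ consist of the top bucket. Let $L_j(x)$ consist of those children of members of $L_{j+1}(x)$ that do not lose on $x$ at level $j$.

By downward induction, $L_j(x)$ is a clique in $G_j$. Indeed, two of its members have equal or adjacent parents, so they have a duel, and that duel is unfinished because neither lost. Thus $|L_j(x)|<2k$.

Say that $x$ is *missed* at level $j$ if its true bucket is not in $L_j(x)$, and let $Z_j\subseteq Y$ be the set of such items. No item of $S$ is ever missed.

To insert $x\notin S$, start at level $j=\min(j_0,J)$. Binary search among the dividers bounding the buckets of $L_j(x)$ either finds the bucket of $x$ or shows that $x$ is missed. This takes $O(\lambda)$ comparisons. If $x$ is missed, move up one level and repeat. Otherwise locate $x$ in the run with at most $j+1$ further comparisons. The total cost of all insertions is
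$$O(\lambda)\Big(n+\sum_{j_0\le j<J}|Z_j|\Big). \tag{5}$$

Finally, compare all pairs of items that fell in the same gap of $S$. By (3), two items whose ranks in $Y$ differ by $r$ do so with probability at most $2^{-r}$. This step costs at most $n$ comparisons in expectation.

*Few items are missed.* We use an Occam argument [2]. Fix $j\ge j_0$, and let $Z_j=\emptyset$ if $j\ge J$. We describe $Z_j$ to a decoder who knows $Y$, its true order, and the random strings of $A$, but not $S$. It is important not to spend $\log n$ bits on each item named.

Let $W\subseteq S$ contain the level-$j$ dividers and all items in records at levels $j$ and above. By (4), $|W|\le w$ for a fixed bound
$$w=\Theta\big(n\,m_A\gamma^{-3}j\,2^{-j}\big),\qquad w\ge n/2^j.$$
There are $2^{O(wj)}$ subsets of $Y$ of size at most $w$. The description has three parts:

1. the set $W$, in $O(wj)$ bits;
2. one bit for each member of $W$, marking the level-$j$ dividers;
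3. the records at levels $j$ and above, in the order in which they were made.

The first two parts determine the buckets at all these levels. While reading the third, the decoder always knows which rainbow comes next. An item in a record at level $i$ can therefore be named by one of the $2k$ buckets of that rainbow and by its position among the at most $2^i$ members of $W$ in the bucket. This takes $O(i)$ bits. The unary counter takes $O(1)$ bits per call in expectation.

Summing (4) over $i\ge j$, the length $\Lambda_j$ of the description satisfies
$$\mathbf E\Lambda_j=O\big(n\,m_A\gamma^{-3}j^2\,2^{-j}\big).$$

The code is prefix-free, and each codeword determines a set $Z\subseteq Y$. The set determined by the actual codeword is $Z_j$, which is disjoint from $S$. The random strings are independent of $S$, so (3) and Kraft's inequality give
$$\mathbf{Pr}\big[|Z_j|\ge\Lambda_j+t\big]\le\sum_{\text{codewords }\omega}2^{1-|\omega|-t}\le2^{1-t}.$$
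Hence $\mathbf E|Z_j|\le\mathbf E\Lambda_j+2$. Since $j^22^{-j}=O(2^{-j/2})$ and $2^{-j_0/2}\le(\gamma/m_A)^3$, the sum of these bounds over $j_0\le j\le\log n$ is $O(n)$.

By (5), the expected number of comparisons outside the recursive call is $O(n\lambda)$. Since $\mathbf E|S|=n/2$, induction on $n$ completes the proof. $\square$

**Corollary 11** *A class with such a weak ranker induces at most $(m_A/\gamma)^{O(n)}$ orders on any $n$ items.*

**Proof:** Let $q$ be the bound on expected comparisons. For some setting of the algorithm's coins, at least half of the orders are identified within $2q$ comparisons. So there are at most $2^{2q+1}$ orders. $\square$

The factor $\log m_A$ in Theorem 10 is necessary. Arrange the items in known consecutive groups of size $g$, and allow any order within each group. There are $(g!)^{n/g}$ orders, so sorting takes $\Omega(n\log g)$ comparisons.

For this class, a learner can order every pair correctly unless both items are in one group and one of them is unseen. Since $p(1-p)^m\le1/m$, its expected error from $m$ examples is at most $2g/m$. With $m=16g$, it is a weak ranker with advantage $1/4$.

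## 6 From shuffles back to weak rankers

Put $N_k=(2k^2+1)^k+1$ and $\gamma_k=1/(16kN_k^2)$.

**Theorem 12** *Every $k$-shuffle learnable class has a weak ranker with advantage $\gamma_k/2$. It runs the learner once, with $n=(2k)^{O(k)}$ and $\epsilon=\delta=1/8$, and uses $(2k)^{O(k)}$ further examples and steps.*

A $k$-shuffle may misorder most pairs, so the learner's output must be rearranged.

**Lemma 13** *Let $\mathcal S$ have finite support, $k$-shuffled by $h$. There is a step function $\phi$ with at most $N_k$ pieces such that $\mathrm{err}(\phi\circ h;\mathcal S)\le\frac12-\gamma_k$.*

**Proof:** Lay out the items along $[0,1]$ in the order of $h$, giving $x$ an interval of length $\mathcal S(x)$. Extend $\prec$ to points by ordering each item's interval from left to right. Each color class is then increasing.

Cut $[0,1]$ into $N=N_k$ equal blocks. Round the color proportions of each block down to multiples of $1/(2k^2)$. Two blocks $I$ and $I'$, with $I$ on the left, have the same rounded vector. Let $p_a$ be the smaller of their two proportions of color $a$. Then $\sum_ap_a=1-\xi$ with $\xi\le1/(4k)$.

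Score a pair $(u,v)\in I\times I'$ as $+1$ if $u\prec v$ and $-1$ otherwise. For colors present in both blocks, let $s_{ab}$ be the mean score when $u$ has color $a$ and $v$ has color $b$. Then $s_{aa}=1$.

Also $s_{ab}+s_{ba}\ge0$. To see this, take points $u_a,u_b\in I$ and $v_a,v_b\in I'$ of the indicated colors. We have $u_a\prec v_a$ and $u_b\prec v_b$, so $v_b\prec u_a$ and $v_a\prec u_b$ cannot both hold. The mean score on $I\times I'$ is therefore at least
$$\sum_ap_a^2-\big(1-(1-\xi)^2\big)\ge\frac{(1-\xi)^2}k-2\xi\ge\frac1{16k}.$$

Glue $I$ and $I'$ into one unit, with $I$ ranked below $I'$, and treat each other block as a unit. Points in the same block are tied. Consider any order of the units and its reverse. Averaged over the two, every pair costs $1/2$, except those with one point in $I$ and one in $I'$. So one of the two rankings has error at most $\frac12-\frac1{16kN^2}$.

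Now let each item independently choose a uniform point of its interval and take the rank of that point's block. The expected cost of two distinct items is unchanged, and identical items cost nothing. So some choice meets the bound, and it can be found by the method of conditional expectations. The block chosen is nondecreasing in $h$, so the ranking has the form $\phi\circ h$. $\square$

**Proof of Theorem 12:** Obtain $H$ from the learner and draw $n$ fresh items. With probability at least $3/4$ they are $k$-shuffled, and Lemma 13 applies to their empirical distribution.

Given $H$, the resulting function is described by at most $N_k$ items and $O(N_k\log N_k)$ bits. By Lemma 9, for a suitable $n=(2k)^{O(k)}$, its true and empirical errors differ by at most $\gamma_k/2$, except with probability $1/4$. $\square$

The case $k=2$ of Lemma 13 also lets us show that Theorem 8 is optimal.

**Theorem 14** *For every $k$, there is a class that has a weak ranker with advantage $\gamma_2/(4k)$ and is not $k$-shuffle learnable.*

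Let $d=2k$. Take a complete ordered tree with $d$ levels in which each internal node has $d+1$ children. An item is a pair $(w,u)$, where $w$ is a node and $u\in[0,1)$. A target assigns a bit to every item. The items in the subtree of $w$ are ordered as follows:

1. the items of $w$ with bit 0, by increasing $u$;
2. the subtrees of the children, from left to right;
3. the items of $w$ with bit 1, by increasing $u$.

The class contains all targets whose bits are piecewise constant in $u$.

**Lemma 15** *Choose one item from each node, and let $h$ be injective on these items. For some assignment of bits, they contain a reversal of length $k+1$.*

**Proof:** We prove by induction that a subtree with $j$ levels contains an $h$-increasing sequence of $j$ items with the following property. Any $r\ge1$ consecutive terms contain, for suitable bits, a reversal of length at least $(r+1)/2$. Taking $j=r=2k$ gives the lemma. The case $j=1$ is immediate.

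For the inductive step, take such a sequence of length $j-1$ under each child. In each, the root's $h$-value falls in one of $j$ gaps. There are more than $j$ children, so two of the sequences have the same number $t$ of terms before the root. Concatenate the first $t$ terms from the right-hand one of these children, the root, and the last $j-1-t$ terms from the left-hand one. The result increases under $h$.

Consider $r$ consecutive terms. If they exclude the root, use induction. If they include $r_1\ge1$ terms before the root and $r_2\ge1$ after it, omit the root and concatenate the two reversals. This gives a reversal, because the right-hand subtree lies above the left-hand one. Its length is at least
$$\frac{r_1+1}2+\frac{r_2+1}2=\frac{r+1}2.$$
If the root comes first, give it bit 1; if it comes last, give it bit 0. In either case it extends any reversal among the other terms. $\square$

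**Proof of Theorem 14:** We first construct the weak ranker. The sampled items of each node are 2-shuffled by $u$, so we rank within each node by Lemma 13. Arrange the nodes in preorder or in postorder.

Averaged over these two choices, a pair from an ancestor and a proper descendant costs $1/2$. A pair from unrelated nodes costs $0$. Pairs from a single node have mean empirical cost at most $\frac12-\gamma_2$.

Two draws have equal depth with probability at least $1/d$, and such a pair is of one of the last two kinds. So one of the two arrangements has empirical error at most $\frac12-\gamma_2/d$. Its description size depends only on $d$. For a large enough sample, Lemma 9 gives true advantage $\gamma_2/(2d)$.

For the lower bound, let $\mathcal D$ be uniform. Divide each node's interval into $M$ equal cells, and give the cells independent fair bits. Take $n$, depending only on $k$, so large that with probability $0.9$ the $n$ test items contain $2^{k+3}$ disjoint sets with one item from each node.

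Fix any learner for this $n$ and $\epsilon=\delta=1/4$. Take $M$ so large that, with probability $0.9$, all training and test items lie in different cells. When they do, the bits of the test items are independent and fair, even given the items and the learner's output $H$.

Suppose both events occur. If $H$ is not injective on the test items, it fails. Otherwise, by Lemma 15, each of the disjoint sets independently contains a reversal of length $k+1$ with probability at least $2^{-k-1}$. The overall probability that the test items are $k$-shuffled is thus at most $0.2+e^{-4}$. The same bound holds for some fixed target, whereas Definition 7 requires at least $9/16$. $\square$

## 7 Which classes are weakly rankable

In this section we disregard running time.

**Definition 16** *Let $(x_{t,i})$ be a $d\times k$ array of items. A sign pattern $\sigma\in\{-1,1\}^{d\times k}$ places $x_{t,i}$ in* slot *$i\cdot\sigma_{t,i}$. A target* realizes *$\sigma$ if it ranks items in lower slots below items in higher slots. The* $k$-rainbow dimension *of $\mathcal C$ is the supremum of those $d$ for which some array has all its sign patterns realized in $\mathcal C$.*

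For $k=1$, this is the VC dimension of the sets $\{x:c(x)>\theta\}$.

**Theorem 17** *For any class $\mathcal C$, the following are equivalent.*

*(a) $\mathcal C$ has a weak ranker with some advantage $\gamma>0$.*

*(b) For some $k$, the $k$-rainbow dimension of $\mathcal C$ is finite.*

*(c) For some $k$, $\mathcal C$ is $k$-shuffle learnable.*

**Proof:** *(a) implies (b).* Let $k=\lceil1/\gamma\rceil$, and suppose that all patterns on a $d\times k$ array are realized. Its entries must be distinct. Let $\mathcal D$ be uniform on them, choose $\sigma$ uniformly, and take a target realizing $\sigma$.

For a fixed $h$, let $V(\sigma)$ be the contribution to $\mathrm{err}(h;\mathcal D)$ of pairs from different columns. The order of such a pair is decided by the sign of the entry with the larger column index. Hence
$$\mathbf EV=\frac12\Big(1-\frac1k\Big)\ge\frac12-\frac\gamma2.$$
Changing one sign changes $V$ by at most $2/(dk)$. By the bounded differences inequality, $h$ has advantage $\gamma$ with probability at most $e^{-\gamma^2dk/8}$.

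Fix the weak ranker's coins so that it succeeds with probability at least $1/2$ over $\sigma$ and the sample. It then has at most $(dk)^{m_A}$ possible outputs. So $(dk)^{m_A}e^{-\gamma^2dk/8}\ge1/2$, which bounds $d$.

*(b) implies (c).* Let $d$ exceed the $k$-rainbow dimension. For each $d\times k$ array $x$, let $\nu(x)$ be the first sign pattern not realized in $\mathcal C$. We build a $(k,\kappa)$-splitter, with $\kappa=2^{-dk}/(dk)$, by a hybrid argument.

Given the distributions $P_i$ and $Q_i$, choose $\sigma$ uniformly. Draw $x_{t,i}$ from $P_i$ if $\sigma_{t,i}=-1$, and from $Q_i$ otherwise. The target realizes $\sigma$, so $\mathbf{Pr}[\nu(x)=\sigma]=0$.

Now replace the entries, one at a time, by independent draws from $\frac12(P_i+Q_i)$. At the end $x$ is independent of $\sigma$, and the probability is $2^{-dk}$. Some replacement, say at $(t,i)$, therefore raises it by at least $\kappa$. Fix $\sigma$ and the other entries so that this remains true.

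As a function of the remaining entry, $\mathbf 1[\nu(x)=\sigma]$ has expectations under $P_i$ and $Q_i$ that differ by at least $\kappa$. It or its complement is the required test. On a finite sample, such a test can be found by exhaustive search, and it is described by fewer than $dk$ items and $O(dk)$ bits. The proofs of Theorems 3 and 8 use only a splitter with records of bounded size, so $\mathcal C$ is $k$-shuffle learnable.

*(c) implies (a).* This is Theorem 12. $\square$
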